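\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Csg}{C_{\mathrm{sg}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{A Short Convergence Proof for Regular Tree Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence proofs in simulation optimization must cope with sampling decisions that depend on earlier noise. We give a short proof of the theorem of Wang, Liang, Liu and Zhang that Regular Tree Search converges globally under sub-Gaussian noise, without continuity of the objective. The proof rests on one observation: all search strategies explore the same infinite tree, and this tree does not depend on the responses used for estimation. A union bound and a first-moment estimate then give convergence of the selected region and of the estimated optimal value together. The argument needs no upper bound on the depth of the tree.
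\end{abstract}

\section{Introduction}\label{sec:intro}

In simulation optimization, one maximizes a function that is accessible only through noisy evaluations; see \citet{amaran} for a survey. For continuous decision variables, random search offers global convergence without gradient information \citep{andradottir,kiatsupaibul}. A related family of methods organizes the search around a hierarchical partition of the domain that is fixed in advance \citep{bubeck,munos,valko}.

Regular Tree Search, introduced by \citet{wang}, learns the partition from the simulation output, using a variant of the honest regression trees of \citet{wager}. Their main theorem states that, under conditions on the smallest and largest leaf depths, the distance from the returned leaf to the maximizer tends to zero in probability. A companion theorem gives consistency of the estimated optimal value.

The only earlier proof that we know of is theirs. It compares the sample mean of each leaf with the population mean over that leaf. It uses three auxiliary lemmas, a decomposition of the error probability into three terms, and a further argument for the optimal value. Related results exist for prediction. \citet{denil} analyze online trees with depth-dependent splitting thresholds, \citet{bladt} give elementary consistency proofs for honest trees, and \citet{bettinger} bound the noise uniformly over data-dependent cells. These results assume independent and identically distributed design points, so they do not apply to a search that chooses where to sample.

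Our proof starts from the observation that the search strategy decides whether and when a node is split, but not where. We can therefore construct the whole infinite tree before the search begins. Two estimates on this tree suffice: the average noise is small in every deep node, and the nodes containing the maximizer shrink. We need no population means, no sub-Gaussian lemma for mixtures, no binomial tail bound, and no control of the diameter of the returned leaf. No result of \citet{wang} is used.

The individual tools are standard. Drawing the samples in advance is the reward-stack model of bandit theory \citep[Section~4.6]{lattimore}. Union bounds over sample sizes and nodes appear in \citet{auer}, \citet{coquelin} and \citet{valko}. Expected side lengths are used for random trees by \citet{biau}. Separating the noise from the function values at the sampled points is usual in local regression \citep[see, e.g.,][]{bettinger}, and comparison with the cell of the maximizer is usual in optimistic optimization \citep{munos}. Our contribution is to show that these tools apply directly to the data-dependent partition of Regular Tree Search.

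Sections~\ref{sec:problem}--\ref{sec:search} recall the problem, the tree and the algorithm. Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app:proofs}.

\section{Problem Formulation}\label{sec:problem}

The goal is to maximize a function $\mu$ over $\cX=[0,1]^d$. A simulation at $\bx$ returns
\[
Y(\bx)=\mu(\bx)+\epsilon(\bx),
\]
where $\epsilon(\bx)$ has mean zero and each simulation uses fresh randomness. The law of the noise may depend on $\bx$. We write $\|\cdot\|$ for the Euclidean norm and adopt the three assumptions of \citet{wang}.

\begin{assumption}\label{ass:noise}
There is $\Csg>0$ such that $\E[e^{\lambda\epsilon(\bx)}]\le e^{\lambda^2\Csg^2/2}$ for all $\bx\in\cX$ and $\lambda\in\R$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
The function $\mu$ has a unique maximizer $\bx^*$, and there is $C>0$ such that $\mu(\bx^*)-\mu(\bx)\le C\|\bx-\bx^*\|$ for all $\bx\in\cX$.
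\end{assumption}

\begin{assumption}\label{ass:gap}
For each $r>0$ there is $\delta(r)>0$ such that $\mu(\bx)<\mu(\bx^*)-\delta(r)$ whenever $\|\bx-\bx^*\|\ge r$.
\end{assumption}

We use one concentration inequality \citep[Corollary~5.5]{lattimore}. If $\epsilon_1,\dots,\epsilon_n$ are independent and satisfy the bound in Assumption~\ref{ass:noise}, then for $\eta>0$,
\begin{equation}\label{eq:tail}
\P\Big(\Big|\frac1n\sum_{i=1}^n\epsilon_i\Big|>\eta\Big)\le 2q^n,
\qquad\text{where } q=e^{-\eta^2/(2\Csg^2)}<1 .
\end{equation}

\section{Regular Tree}\label{sec:tree}

The nodes of the tree are hyperrectangles, and the root $\cX$ has depth $0$. A sample is a point together with its response. Samples are of two kinds: responses of $\cI$-samples are used for estimation, and responses of $\cJ$-samples are used for splitting.

The parameters are $\alpha\in(0,1/2]$, $\kappa\in(0,1]$, $\beta\in(0,1/2)$ and a nondecreasing sequence of positive integers $f(0),f(1),\dots$ with $\beta f(c)\le f(c+1)-1$. A node of depth $c$ is split as soon as it holds at least $f(c)$ $\cI$-samples, by the following criterion.
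\begin{enumerate}
\item With probability $\kappa$, one coordinate is drawn uniformly and the cut must be along that coordinate. Otherwise, every coordinate is allowed.
\item Each child must receive at least a fraction $\alpha$ of the side that is cut.
\item Each child must receive at least $\beta f(c)$ of the node's $\cI$-samples.
\item Among these cuts, the one chosen minimizes the sum of squared deviations of the node's $\cJ$-responses from their means in the two children. Ties are broken by a fixed rule.
\end{enumerate}
The children partition the node and inherit its samples. The result is a \emph{Regular Tree}. In particular, the number $n_L$ of $\cI$-samples in a leaf $L$ of depth $c\ge1$ satisfies
\begin{equation}\label{eq:balance}
\beta f(c-1)\le n_L\le f(c)-1 .
\end{equation}

Two points are implicit in \citet{wang}. The first concerns the conditions on $f$. Their algorithm tests whether a count equals $f(c)$, their proof uses monotonicity to bound all leaf counts through the smallest depth, and \eqref{eq:balance} requires $\beta f(c)\le f(c+1)-1$.

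The second is that a cut satisfying rules 1--3 exists. To make the algorithm well defined when none does, we then drop rule 3 and \emph{top up} a deficient child with uniform $\cI$-samples until it holds $\lceil\beta f(c)\rceil$. Since $\lceil\beta f(c)\rceil<f(c+1)$, a top-up does not trigger a split. This convention preserves \eqref{eq:balance} and changes no run on which the original algorithm is defined.

\section{Regular Tree Search}\label{sec:search}

Algorithm~\ref{alg:rts} recalls the procedure. Here $\bar Y_L$ is the mean response of the $\cI$-samples in $L$. A \emph{tree search strategy} is any rule, possibly randomized, that selects a leaf from the data observed so far. Both the strategy and the initial budget $N_0$ may depend on the total budget $N$.

\begin{algorithm}[htbp]
\caption{Regular Tree Search \citep{wang}}\label{alg:rts}
\begin{algorithmic}[1]
\STATE \textbf{Stage 1.} Simulate at $N_0<N$ independent uniform points of $\cX$. Assign the first $\lfloor N_0/2\rfloor$ samples to $\cI$ and the others to $\cJ$. Grow a Regular Tree from them.
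\STATE \textbf{Stage 2.}
\WHILE{fewer than $N$ simulations have been made}
\STATE Let the strategy select a leaf, and draw one uniform $\cI$-sample in it.
\STATE Perform any split that is now due. Before splitting a node of depth $c$, draw uniform $\cJ$-samples in it until it holds at least $f(c)$ of them.
\ENDWHILE
\RETURN A leaf $L_N^*$ that maximizes $\bar Y_L$, and the estimate $\bar Y_{L_N^*}$.
\end{algorithmic}
\end{algorithm}

The strategy used by \citet{wang} is Upper Confidence Bounds applied to Trees (UCT) \citep{kocsis}. It descends from the root to a leaf, moving from a node $L$ to the child $L'$ with the larger index
\[
\bar Y_{L'}+C_p\sqrt{2\log(n_L)/n_{L'}},
\]
where $C_p>0$ is a constant.

\section{Convergence Analysis}\label{sec:analysis}

Let $H_N$ be the smallest depth of a leaf when the algorithm stops, and let $\dist(L,\bx^*)=\inf_{\bx\in L}\|\bx-\bx^*\|$. The statement to be proved is
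\begin{equation}\label{eq:goal}
\dist(L_N^*,\bx^*)\xrightarrow{P}0
\qquad\text{and}\qquad
\bar Y_{L_N^*}\xrightarrow{P}\mu(\bx^*)
\qquad\text{as } N\to\infty .
\end{equation}
Both limits come from the following bound, which does not depend on $N$, $N_0$ or the strategy.

\begin{lemma}\label{lem:main}
Let Assumptions~\ref{ass:noise} and~\ref{ass:smooth} hold. Fix an integer $h\ge1$ and $\eta>0$, and let $q$ be as in \eqref{eq:tail}. Then
\begin{equation}\label{eq:sandwich}
\mu(\bx^*)-2\eta\;\le\;\bar Y_{L_N^*}\;\le\;\sup_{\bx\in L_N^*}\mu(\bx)+\eta
\end{equation}
holds except with probability at most
\begin{equation}\label{eq:failure}
\P(H_N<h)+\frac{2}{1-q}\sum_{c\ge h}2^c q^{\beta f(c-1)}+\frac{Cd}{\eta}\Big(1-\frac{\alpha\kappa}{d}\Big)^h .
\end{equation}
\end{lemma}

The series in \eqref{eq:failure} converges when $f$ grows faster than linearly, which gives the next result.

\begin{theorem}\label{thm:general}
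Let Assumptions~\ref{ass:noise}--\ref{ass:gap} hold. If $f(c)/c\to\infty$ and $H_N\to\infty$ in probability, then \eqref{eq:goal} holds.
\end{theorem}

A count of samples shows that the depth conditions of \citet{wang} force $f(c)/c\to\infty$. Their two theorems are therefore a special case.

\begin{theorem}[{\citealp[Theorems~5.2 and~5.3]{wang}}]\label{thm:wang}
Let Assumptions~\ref{ass:noise}--\ref{ass:gap} hold. Suppose that with budget $N$ all leaf depths lie between $h^-(N)$ and $h^+(N)$, where
\[
h^-(N)\to\infty\qquad\text{and}\qquad \frac{h^+(N)}{f(h^-(N))}\to0 .
\]
Then \eqref{eq:goal} holds.
\end{theorem}

\citet{wang} note that UCT visits every node infinitely often, but they leave open whether it meets the condition on $h^+(N)$. Theorem~\ref{thm:general} makes that condition unnecessary.

\begin{corollary}\label{cor:uct}
Let Assumptions~\ref{ass:noise}--\ref{ass:gap} hold, let $N_0$ be fixed, and suppose that $f(c)/c\to\infty$. Then Regular Tree Search with UCT satisfies \eqref{eq:goal}.
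\end{corollary}

This covers their default threshold $\max(c\log c,15)$, rounded up to an integer.

\section{Conclusion}\label{sec:conclusion}

Once the infinite tree is constructed in advance, the convergence of Regular Tree Search follows from a union bound over its nodes and a contraction along one branch. The strategy enters only through the smallest leaf depth $H_N$. To turn Lemma~\ref{lem:main} into a convergence rate, one would need a lower bound on the growth of $H_N$, which we have not pursued.

\appendix
\section{Proof of Theorems and Lemmas}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:main}}

\begin{proof}
\textbf{The infinite tree.}
Label the nodes by finite binary words $v$, so that the length $|v|$ is the depth. Before the run, draw the $N_0$ initial samples. Also give each word its own independent supply of random numbers, for rule 1 and for all the $\cI$-samples and $\cJ$-samples that may be drawn in that node. Each sample uses one uniform vector, rescaled to the node, for its point, and a separate random number for its response. The algorithm takes these in order as it needs them. Unused random numbers are independent of the past, so the law of the run is unchanged.

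By induction on the depth, we define for every $v$ a hyperrectangle $L_v$ and an infinite list $(\bx_{v,i},Y_{v,i})_{i\ge1}$ of $\cI$-samples in $L_v$. The root is $\cX$ and inherits the initial samples. If $v$ inherits $k$ $\cI$-samples, its list consists of these, followed by those from its own supply. Whatever the strategy, if $v$ is ever split, it holds at that moment exactly the first $\max\{k,f(|v|)\}$ entries of its list. Its $\cJ$-samples at that moment do not depend on the strategy either: they are the inherited ones, completed from its supply unless the split falls in Stage 1. Applying the splitting criterion to these data defines the children of $v$ and what they inherit.

The construction has two consequences.
\begin{itemize}
\item[(a)] In any run, a leaf of depth $c\ge1$ is some $L_v$ with $|v|=c$. Its $\cI$-samples are the first $n$ entries of the list of $v$, where $n\ge\beta f(c-1)$ by \eqref{eq:balance}.
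\item[(b)] The construction never reads an $\cI$-response. Condition on all the random numbers except those that generate $\cI$-responses. This fixes which samples form each list, and their points. The noises $\epsilon_{v,i}=Y_{v,i}-\mu(\bx_{v,i})$, $i\ge1$, of any one list are then independent and satisfy the bound in Assumption~\ref{ass:noise}.
\end{itemize}

\textbf{The noise.}
Let $Z_h$ be the supremum of $|n^{-1}\sum_{i\le n}\epsilon_{v,i}|$ over all words $v$ with $|v|\ge h$ and all integers $n\ge\beta f(|v|-1)$. By (b), inequality \eqref{eq:tail} applies to each pair $(v,n)$. There are $2^c$ words of length $c$, so
\begin{equation}\label{eq:noise}
\P(Z_h>\eta)\le\sum_{c\ge h}2^c\sum_{n\ge\beta f(c-1)}2q^n
\le\frac{2}{1-q}\sum_{c\ge h}2^cq^{\beta f(c-1)} .
\end{equation}

\textbf{The nodes containing $\bx^*$.}
Let $B_c$ be the node of depth $c$ in the infinite tree that contains $\bx^*$. Let $s_c$ be the sum of its side lengths, which bounds its diameter. The node $B_c$ is determined by the initial samples and the supplies of words shorter than $c$, so its own draw in rule 1 is independent of these. That draw selects each side with probability $\kappa/d$, and the side that is cut loses at least a fraction $\alpha$ of its length. Hence $\E[s_{c+1}]\le(1-\alpha\kappa/d)\,\E[s_c]$. Since $s_0=d$, Markov's inequality gives
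\begin{equation}\label{eq:size}
\P(Cs_h>\eta)\le\frac{Cd}{\eta}\Big(1-\frac{\alpha\kappa}{d}\Big)^h .
\end{equation}

\textbf{The comparison.}
Outside an event of probability at most \eqref{eq:failure}, we have $H_N\ge h$, $Z_h\le\eta$ and $Cs_h\le\eta$. By (a), the average noise in every leaf is then at most $\eta$ in absolute value. The leaf $L$ containing $\bx^*$ lies inside $B_h$, so $\mu\ge\mu(\bx^*)-\eta$ on $L$ by Assumption~\ref{ass:smooth}. Since $L_N^*$ has the largest sample mean,
\[
\mu(\bx^*)-2\eta\le\bar Y_L\le\bar Y_{L_N^*}\le\sup_{\bx\in L_N^*}\mu(\bx)+\eta. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Fix $r>0$ and choose $\eta>0$ with $3\eta<\min\{r,\delta(r)\}$. If \eqref{eq:sandwich} holds, then
\[
|\bar Y_{L_N^*}-\mu(\bx^*)|<r
\qquad\text{and}\qquad
\sup_{\bx\in L_N^*}\mu(\bx)>\mu(\bx^*)-\delta(r).
\]
By Assumption~\ref{ass:gap}, the second inequality gives $\dist(L_N^*,\bx^*)<r$. Since $f(c)/c\to\infty$, we have $2^cq^{\beta f(c-1)}\le2^{-c}$ for large $c$. Thus \eqref{eq:failure} tends to $0$ on letting $N\to\infty$ and then $h\to\infty$.
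\end{proof}

\subsection{Proof of Theorem~\ref{thm:wang}}

\begin{proof}
We have $H_N\ge h^-(N)\to\infty$, so by Theorem~\ref{thm:general} it suffices to show that $f(c)/c\to\infty$. For large $c$, put $M=2^{c-2}f(c)$ and consider a run with budget $N=3M$.

At most $N$ $\cI$-samples take part in splits, because any beyond the budget are top-ups of final leaves. Splitting all $2^c$ nodes of depth $c$ would take at least $2^cf(c)=4M$ of them. Hence $h^-(N)\le c$.

If all leaves had depth at most $c-2$, there would be at most $2^{c-2}$ leaves and at most $2^{c-2}$ splits. There would then be fewer than $M$ $\cI$-samples, and hence at most $M$ $\cJ$-samples from Stage 1. Stage 2 adds at most $f(c)$ $\cJ$-samples per split, so at most $M$ more. The total would be less than $N$, and the run would not have stopped. Hence $h^+(N)\ge c-1$.

Since $f$ is nondecreasing and $N\to\infty$ with $c$,
\[
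\frac{c-1}{f(c)}\le\frac{h^+(N)}{f(h^-(N))}\longrightarrow0 . \qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:uct}}

\begin{proof}
With $N_0$ fixed, the runs for different budgets are initial segments of one infinite run. Letting $\eta\to\infty$ in \eqref{eq:noise} shows that $Z_1<\infty$ almost surely. The sample mean of a node other than the root is a weighted average of leaf means, so it never exceeds $\mu(\bx^*)+Z_1$.

A node $L$ that is visited infinitely often is eventually split, and $n_L\to\infty$. Suppose that one of its children is visited only finitely often. The count and mean of that child are eventually constant, so its index tends to infinity. The other child holds all but boundedly many of the $n_L$ samples, so its index stays bounded above. This contradicts the UCT rule.

By induction from the root, every node is almost surely visited infinitely often, and is therefore split. Thus $H_N\to\infty$ almost surely, and Theorem~\ref{thm:general} applies.
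\end{proof}

\end{document}
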